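\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\A}{\mathcal{A}}
\newcommand{\GG}{\mathfrak{G}}
\newcommand{\eps}{\varepsilon}

\title{Almost Global Synchronization of Second-Order Agents on Every Closed Connected Manifold Over Expander Networks of Any Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies fully actuated second-order agents whose configurations lie on a closed connected manifold, such as the circle of headings or the group of attitudes. Each agent observes its neighbors in a fixed undirected graph. We prove that, for every such manifold and every $h>0$, a single polynomial pair potential gives almost global synchronization on all graphs of conductance at least $h$, whatever the number of agents. The feedback has no auxiliary variables, and on a compact connected Lie group the coupling needs only relative configurations. For every $\eta>0$ it suffices to distort the squared distance by a factor $O(h^{-1-\eta})$, and a factor of order $h^{-1}$ is necessary if the manifold is not simply connected. Closed-form laws are obtained for synchronized circular motion in the plane and in space. Finally, we consider potentials that are nondecreasing functions of the distance within a radius independent of $h$. They can remove all spurious local minima for every $h$ in dimension at most three, but not on the standard flat tori of dimension five or more.
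\end{abstract}

\section{Introduction}
Vehicles that search, sample or patrol as a group must agree on a heading, an attitude, or some other variable that lives on a compact manifold. The simplest way to seek agreement is to let each agent descend a sum of pair potentials, one for each neighbor. Such a law needs no memory, but it can trap the group in an unsynchronized local minimum. This paper asks whether one potential, chosen without knowing the size of the group, can avoid all such traps.

Laplacian phase potentials were developed for planar collective motion in \cite{SPL07,SPL08}. Jain and Ghose \cite{JG} adapted them to second-order rotational dynamics, and stated that the headings synchronize on every connected circulant graph. That conclusion holds only locally: on a ring of five or more agents, evenly spaced headings are also stable \cite{SS}. More generally, long rings obstruct synchronization on manifolds that are not simply connected \cite{Mark}.

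The literature offers several remedies. Auxiliary variables can be exchanged between the agents \cite{SS09}. The coupling can be reshaped, as was done on the circle in \cite{SS,MT} and on $SO(3)$ in \cite{TAV}. These are the results closest to ours, and their reshaping is tuned to the size of the network. For instance, the coupling in \cite{MT} must peak within $\pi/(N-1)$ of the origin, where $N$ is the number of agents. On spheres of dimension at least two and on certain Stiefel manifolds, no reshaping is needed \cite{MTG1,MTG2}. On the circle, the sine coupling succeeds on sufficiently strong spectral expanders \cite{ABK}. It fails, however, on random cubic graphs \cite{CGM}, which are expanders, and on some circulant graphs in which each agent sees $68\%$ of the others \cite{TSS}.

The main contribution of this paper is that any fixed amount of expansion suffices, on any closed connected manifold, for a potential that does not depend on $N$ (Theorems~\ref{main} and~\ref{dyn}). The theorems also cover connected unweighted graphs whose minimum degree is a fixed fraction of $N$. On a compact connected Lie group the potential is invariant. We know of no earlier result of this kind for a general manifold, even with a potential that is allowed to depend on $N$. When the manifold is not simply connected, the amount of reshaping has the optimal exponent in the conductance (Theorem~\ref{lower}). The potentials are anisotropic, and in general this cannot be avoided: monotone reshaping of the distance fails on flat tori of dimension five or more (Theorem~\ref{radial}).

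The method draws on two earlier ideas. Averaging a second variation over ambient vector fields goes back to \cite{LS}, and is used for synchronization in \cite{MTG1,MTG2}. Functions comparable to a power of the distance serve as Lyapunov functions for two particles driven by a common noise \cite{BS}. We take such a function as the pair potential. It must be smoothed near zero distance, and expansion is used to show that the smoothing creates no local minima. No noise enters the control law.

Section II describes the model and the graphs. Section III constructs the potential and proves convergence. Section IV treats circular motion, Section V establishes the limits of reshaping, and Section VI concludes.

\section{System Description and Problem Statement}

\subsection{Agent Model}
Let $X$ be a closed (compact, without boundary) connected smooth Riemannian manifold of dimension $n\ge1$, with distance $d$. The agents obey
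\begin{equation}\label{model}
\frac{D\dot x_k}{dt}=u_k,\qquad x_k\in X,\quad k=1,\dots,N,
\end{equation}
where $D/dt$ is the covariant derivative and $u_k$ is the control. For $X=\mathbb S^1$ and $x_k=\theta_k-\Omega_dt$, this is the heading dynamics of \cite{JG} in a frame rotating at the desired rate $\Omega_d$. For $X=SO(3)$ with a left-invariant metric, it describes rigid bodies.

A \emph{potential} is a smooth symmetric function $\Phi$ on $X\times X$ that lies between two positive multiples of $d^2$. Thus $\Phi$ vanishes on the whole diagonal, and no meeting point is prescribed. Its \emph{distortion} is
\[
\Lambda(\Phi)=\sup_{x\ne y}\frac{\Phi(x,y)}{d(x,y)^2}\Big/\inf_{x\ne y}\frac{\Phi(x,y)}{d(x,y)^2}.
\]
For a graph with edges $e=\{j,k\}$ and weights $a_e=a_{jk}>0$, put
\[
W(\pmb x)=\sum_{e=\{j,k\}}a_e\Phi(x_j,x_k),\qquad \pmb x=(x_1,\dots,x_N).
\]
A \emph{second-order point} is a critical point of $W$ with positive semidefinite Hessian. We say that $\Phi$ \emph{synchronizes} the graph if every second-order point has $x_1=\dots=x_N$. The problem is to find one potential that synchronizes a whole family of graphs. Collisions are not modeled.

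\subsection{Notations}
The letters $c,C$ denote positive constants that may change from line to line. They do not depend on the parameters $\eps,q,h$ introduced below, nor, except in the proof of Theorem~\ref{dyn}, on the graph. We write $f\asymp g$ for $cg\le f\le Cg$, and $B(z,r)$ for an open ball.

A smooth vector field $Y$ on $X$ moves pairs of points and tangent vectors. In local coordinates, the induced fields on $X\times X$ and on $TX$ are
\[
\hat Y=Y(x)\cdot\partial_x+Y(y)\cdot\partial_y,\qquad
\check Y=Y(x)\cdot\partial_x+(DY(x)v)\cdot\partial_v .
\]
A \emph{test operator} is a finite sum $\A=\hat Y_0+\sum_{l\ge1}\hat Y_l^2$. On a Lie group we also allow the average of such a sum over left translations. Replacing each $\hat Y_l$ by $\check Y_l$ gives an operator $\check\A$ on $TX$. Sums and positive multiples of test operators are test operators.

Near the diagonal we use the coordinates $(x,v)$ with $v=y-x$. In them,
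\begin{equation}\label{lift}
\hat Y=Y(x)\cdot\partial_x+\big(Y(x+v)-Y(x)\big)\cdot\partial_v .
\end{equation}

\subsection{Representation of Limited Communication Topology}
Graphs are finite, undirected, weighted and time-invariant. Let $\mu_k=\sum_ja_{jk}$ and $\mu(S)=\sum_{k\in S}\mu_k$, and let $a(S,S^c)$ be the total weight of the edges leaving $S$. Fix an integer $q\ge2$ and $0<h\le1$. A nonempty set $S$ is \emph{weak} if $a(S,S^c)<h\mu(S)$. We denote by $\GG(q,h)$ the family of connected graphs, of all sizes, that do not contain $q$ pairwise disjoint weak sets. This is the multiway expansion condition of \cite{LOT}.

The family $\GG(2,h)$ consists of the graphs whose conductance
\[
\min_{S}\ a(S,S^c)/\min\{\mu(S),\mu(S^c)\}
\]
is at least $h$, the minimum being over nonempty proper subsets. The conductance is at least half the spectral gap of the normalized Laplacian \cite{LOT}.

\begin{lem}\label{cheeger}
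Let $g_k\ge0$, and suppose that $\{k:g_k>0\}$ contains no weak set. Then $h\sum_k\mu_kg_k^2\le\sum_{e=\{j,k\}}a_e|g_j^2-g_k^2|$.
\end{lem}
\begin{IEEEproof}
Integrate $h\mu(S_t)\le a(S_t,S_t^c)$ over $t>0$, where $S_t=\{k:g_k^2>t\}$.
\end{IEEEproof}

\section{Control Design}
We first give three properties of a potential that exclude spurious minima. We then solve an infinitesimal version of the design problem, and finally assemble the potential and the control law.

\subsection{Excluding Spurious Minima}
Fix $0<p<1$. For a small $\eps>0$, put
\[
\psi=\psi(d)=\min\{\eps^{p-2}d^2,\ d^p\}.
\]
A family of potentials $\Phi=\Phi_\eps$, defined for all small $\eps$, is \emph{admissible} if the following hold.
\begin{itemize}
\item[(P1)] $\Phi\asymp\psi$ and $|\nabla\Phi|\le C\psi/d$.
\item[(P2)] For some small $r_0>0$ independent of $\eps$, in normal coordinates on every ball $B(z,r_0)$, the function $\Phi$ of $(x,v)$ satisfies $|\partial_x\Phi|\le C\psi$ and $v\cdot\partial_v\Phi\ge c\psi$.
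\item[(P3)] Some test operator, independent of $\eps$, satisfies $\A\Phi\le-c\psi+C\min\{\psi,\eps^p\}$.
\end{itemize}
For a configuration $\pmb x$, write $d_e=d(x_j,x_k)$, $\psi_e=\psi(d_e)$ and $\Psi=\sum_ea_e\psi_e$. If all agents are moved by the flow of a field $Y$, the first two derivatives of $W$ are $\sum_ea_e\hat Y\Phi$ and $\sum_ea_e\hat Y^2\Phi$. Hence
\begin{equation}\label{opt}
\sum_ea_e\hat Y\Phi=0\ \text{ at critical points},\qquad
\sum_ea_e\A\Phi\ge0\ \text{ at second-order points}.
\end{equation}
The next lemma is a weak analogue of the monotonicity formula for minimal surfaces.

\begin{lem}\label{spread}
For an admissible family there is $\gamma>0$ such that, at every critical point and for every ball $B(z,r)$, the edges with both ends in that ball contribute at most $Cr^\gamma\Psi$ to $\Psi$.
\end{lem}
\begin{IEEEproof}
Put $r_1=r_0/4$. We may assume $r\le r_1$. In normal coordinates at $z$, let
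\[
m(x)=(r^2+|x|^2)^{-\gamma/2},\qquad Y(x)=\zeta(x)m(x)x,
\]
where $0<\gamma<1$, and the cutoff $\zeta$ equals $1$ for $|x|\le2r_1$ and is supported in $|x|<3r_1$. Then $|Y|\le C$, and $\|DY-mI\|\le\gamma m$ on $B(z,2r_1)$.

Let $x,y\in B(z,2r_1)$, and let $\bar m$ be the mean of $m$ on the segment joining them. Then $|Y(y)-Y(x)-\bar mv|\le\gamma\bar m|v|$. By \eqref{lift}, (P1) and (P2),
\[
\hat Y\Phi\ge-C\psi+(c-C\gamma)\bar m\psi .
\]
Fix $\gamma$ so that $C\gamma\le c/2$. If $x,y\in B(z,r)$, then $\bar m\ge r^{-\gamma}/2$.

All remaining pairs satisfy $|\hat Y\Phi|\le C\psi$. If $d(x,y)\ge r_1/2$, this follows from (P1). Otherwise, either $Y$ vanishes at both points, or both lie in the region $r_1<|x|<4r_1$. There $Y$ is Lipschitz uniformly in $r$, and \eqref{lift}, (P1) and (P2) apply. Summing over the edges and using \eqref{opt} proves the lemma.
\end{IEEEproof}

\begin{lem}\label{transfer}
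For an admissible family, $\Phi_\eps$ synchronizes every graph in $\GG(q,h)$ whenever $\eps\le c\,q^{-1/\gamma}h^{1/p}$.
\end{lem}
\begin{IEEEproof}
At a second-order point, \eqref{opt} and (P3) give
\begin{equation}\label{short}
\Psi\le C\sum_ea_e\min\{\psi_e,\eps^p\}.
\end{equation}
Let $0<L\le1$, and suppose that $b=(\eps/L)^p/h\le1$. In particular $\eps\le L$. Choose a maximal $L$-separated set of centers $z\in X$. The balls $B(z,L)$ cover $X$, and by volume comparison each ball $B(z,2L)$ meets at most $C$ of the others. Call $z$ \emph{bad} if the agents located in $B(z,2L)$ include a weak set, and \emph{good} otherwise. There are at most $Cq$ bad centers, since otherwise $q$ of their balls would be pairwise disjoint.

For a good center, put $g_k=\max\{0,2-d(x_k,z)/L\}$ and $Q_z=\sum_k\mu_kg_k^2$. Let $\Psi_z$ be the contribution to $\Psi$ of the edges with an end in $B(z,2L)$, so that $\sum_z\Psi_z\le C\Psi$. We have $|g_j-g_k|\le\min\{2,d_e/L\}$. On edges with $d_e>\eps$, this gives $|g_j^2-g_k^2|\le8\psi_e/L^p$. On edges with $d_e\le\eps$, we use $d_e^2=\eps^{2-p}\psi_e$, the bound $\sum_ea_e(g_j+g_k)^2\le2Q_z$, and the Cauchy--Schwarz inequality. Lemma~\ref{cheeger} then yields
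\[
hQ_z\le 8L^{-p}\Psi_z+L^{-1}\big(2Q_z\eps^{2-p}\Psi_z\big)^{1/2}.
\]
Since $\eps/(hL)\le b\le1$, it follows that
\begin{equation}\label{good}
\eps^pQ_z\le C\Big(\frac{\eps^p}{hL^p}+\frac{\eps^2}{h^2L^2}\Big)\Psi_z\le Cb\Psi_z .
\end{equation}

Now split the sum in \eqref{short} into three parts. Edges with $d_e\ge L$ have $\eps^p\le b\psi_e$, and contribute at most $b\Psi$. Edges with an end in $B(z,L)$ for a good $z$ have total weight at most $\sum_{z\text{ good}}Q_z$, and contribute at most $Cb\Psi$ by \eqref{good}. Every other edge has both ends in $B(z,2L)$ for a bad $z$, and these contribute at most $CqL^\gamma\Psi$ by Lemma~\ref{spread}. Therefore
\[
\Psi\le C(b+qL^\gamma)\Psi .
\]
Take $L$ to be a small constant multiple of $q^{-1/\gamma}$. The hypothesis on $\eps$, with $c$ small, then makes $C(b+qL^\gamma)<1$. Hence $\Psi=0$, and connectedness gives $x_1=\dots=x_N$.
\end{IEEEproof}

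\subsection{Achieving Contraction Between Nearby Agents}
A \emph{gauge} is a positive smooth function $\rho$ on the nonzero tangent vectors such that $\rho(x,tv)=|t|^p\rho(x,v)$ for $t\ne0$. It is \emph{contracted} if $\check\A\rho<0$ for some test operator. By homogeneity, it suffices to check this on the compact set $|v|=1$. For a vector field $E$, write $\partial_E=E(x)\cdot\partial_v$.

\begin{lem}\label{osc}
Let $\rho$ be a gauge, $E$ a vector field and $\xi$ a one-form. On $|v|=1$, the function $\xi(v)^2\partial_E^2\rho$ is a uniform limit of functions $\check\A\rho$.
\end{lem}
\begin{IEEEproof}
For a smooth function $\varphi$ on $X$, let $Y_1=\lambda^{-1}\sin(\lambda\varphi)E$ and $Y_2=\lambda^{-1}\cos(\lambda\varphi)E$. With $T=\mathrm d\varphi(v)\,\partial_E$,
\[
\check Y_1=\lambda^{-1}\sin(\lambda\varphi)\check E+\cos(\lambda\varphi)T,\qquad
\check Y_2=\lambda^{-1}\cos(\lambda\varphi)\check E-\sin(\lambda\varphi)T .
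\]
Since $T\varphi=0$ and $\check E\varphi=\mathrm d\varphi(E)$,
\[
\check Y_1^2+\check Y_2^2=\lambda^{-2}\check E^2+T^2-\mathrm d\varphi(E)T
=\lambda^{-2}\check E^2+\mathrm d\varphi(v)^2\partial_E^2 .
\]
Letting $\lambda\to\infty$ settles the case $\xi=\mathrm d\varphi$. In general, choose finitely many smooth $\chi_l$ with small supports and $\sum_l\chi_l^2=1$, and functions $\varphi_l$ with $\mathrm d\varphi_l$ close to $\xi$ on the support of $\chi_l$. Apply the first case to $(\chi_lE,\varphi_l)$ and sum over $l$.
\end{IEEEproof}

\begin{lem}\label{gauge}
For every $0<p<1$, the manifold $X$ has a contracted gauge. On a Lie group it can be chosen left-invariant.
\end{lem}
\begin{IEEEproof}
{\it A model gauge:} On $\mathbb R^n$, let $\mathcal D=\sum_lv_l^2\,\partial^2/\partial v_l^2$. For a positive form $Q=\sum_lc_lv_l^2$,
\begin{equation}\label{DQ}
\mathcal DQ^{p/2}=pQ^{p/2}\Big[1-(2-p)\sum_l(c_lv_l^2/Q)^2\Big].
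\end{equation}
Put $Q_i=v_i^2+\tau^2|v|^2$ and $\rho_*=\sum_iQ_i^{p/2}$, with $\tau$ small, and let $|v|=1$. If $v_i^2\ge\tau$, the bracket in \eqref{DQ} for $Q_i$ is at most $1-(2-p)/(1+\tau)^2\le-(1-p)/2$. Otherwise $\mathcal DQ_i^{p/2}\le(2\tau)^{p/2}$. Some $i$ has $v_i^2\ge1/n$, so for small $\tau$ we get $\mathcal D\rho_*\le-c$ on $|v|=1$.

On a Lie group, let the $v_l$ be the components in a left-invariant frame. By Lemma~\ref{osc}, the gauge $\rho_*$ is contracted.

{\it Manifolds without a global frame:} Let $Z$ be the cut locus of a point. It is compact and has measure zero, and $X\setminus Z$ carries a smooth orthonormal frame. This frame defines $\mathcal D$ and $\rho_*$ over $X\setminus Z$.

Using local orthonormal frames and a partition of unity, choose a test operator $\A_0$ that acts on functions of $x$ alone as the Laplace--Beltrami operator $\Delta$. There is $C_1$ such that, for every smooth $w(x)$,
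\begin{equation}\label{base}
\check\A_0(w|v|^p)\le\Delta w+C_1(|\nabla w|+|w|)\qquad\text{on }|v|=1 .
\end{equation}
Let $U\supset Z$ be a smoothly bounded open set of small volume. Solve $\Delta w_0=-1$ in $U$ with $w_0=0$ on $\partial U$. Then $w_0>0$ in $U$. If $G$ is the Green function of $1-\Delta$ on $X$, the maximum principle gives $w_0\le(1+\max w_0)\int_UG(\cdot,y)\,dy$. Hence $\max w_0$ tends to zero with the volume of $U$.

Put $A=C_1^2+3(C_1+1)$, choose $U$ with $A\max w_0\le1$, and let $w=1-\exp(-Aw_0)$. In $U$, the right side of \eqref{base} is at most
\[
\exp(-Aw_0)\big(-A-A^2|\nabla w_0|^2+C_1A|\nabla w_0|\big)+C_1\le-1 .
\]
Extend $w$ by zero outside $U$, and fix $0<w_*<\min_Zw$. Choose a smooth $\zeta\ge0$ with compact support in $X\setminus Z$ that equals $1$ on $\{w\le w_*\}$. For small $\delta>0$, let $\beta$ be smooth, with $0\le\beta(t)\le t$ for $t\ge0$, $\beta=0$ near $0$, and $\beta(t)=t$ for $t\ge\delta^2$. Then
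\[
\rho=\beta(w)|v|^p+\delta\zeta\rho_*
\]
is a gauge. If $\delta$ is small enough, then on $|v|=1$ we have
\[
\check\A_0\rho\le-1+C\delta<0\ \text{ where }w\ge\delta^2,\qquad
\mathcal D\rho\le C\delta^2-c\delta<0\ \text{ where }w\le2\delta^2 .
\]
Let $\chi$ be smooth, equal to $1$ on $\{w\le\delta^2\}$, and supported in $\{w<2\delta^2\}$. For a large constant $A'$, the function $\check\A_0\rho+A'\chi^2\mathcal D\rho$ is negative on all of $|v|=1$. The second term is a sum of $n$ functions of the type in Lemma~\ref{osc}. Approximating them shows that $\rho$ is contracted.
\end{IEEEproof}

\subsection{Composite Potential Function and Control Law}

\begin{lem}\label{global}
A contracted gauge $\rho$ yields an admissible family. If $X$ is a Lie group and the metric and $\rho$ are left-invariant, so is the family. If $\rho=|v|^p$, each $\Phi_\eps$ is a nondecreasing function of $d$ on a neighborhood of the diagonal that is independent of $\eps$.
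\end{lem}
\begin{IEEEproof}
Let $\check\A\rho<0$. We may assume that $\A$ is elliptic off the diagonal. Indeed, let $f_i$ be the coordinates of an embedding of $X$, and let the fields $Y_l$ span every tangent space. The lifts of $Y_l$ and $f_iY_l$ span $T_xX\oplus T_yX$ whenever $x\ne y$, and we can add a small multiple of their squares to $\A$.

{\it Near the diagonal:} Let $F$ be positive, smooth and symmetric off the diagonal, and equal near it to
\[
\tfrac12\big[\rho(x,\exp_x^{-1}y)+\rho(y,\exp_y^{-1}x)\big].
\]
In coordinates, $F=|v|^pG(x,v/|v|,|v|)$, where $G$ is smooth up to $|v|=0$ and the leading term is $\rho(x,v)$. By \eqref{lift}, each $\hat Y$ preserves functions of this form and acts on the leading term as $\check Y$. Hence, for some $t_1>0$, on $\{F\le2t_1\}$ we have
\begin{equation}\label{near}
F\asymp d^p,\quad \A F\le-cd^p,\quad v\cdot\partial_vF\ge cd^p,\quad
|\partial_x^i\partial_v^jF|\le Cd^{p-j}\quad(i+j\le2).
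\end{equation}
By compactness, these estimates are uniform over small normal charts.

{\it Away from the diagonal:} Let $\beta$ be smooth, concave and nondecreasing, with $\beta(t)=t$ for $t\le t_1$ and $\beta$ constant for $t\ge2t_1$. Then
\[
\A\beta(F)=\beta'(F)\A F+\beta''(F)\sum_{l\ge1}(\hat Y_lF)^2\le0 .
\]
Choose a smoothly bounded neighborhood of the compact set $\mathcal K=\{F\ge t_1\}$ whose closure misses the diagonal. Each of its components has nonempty boundary, because $X\times X$ is connected. The operator $\A$ is elliptic there and has no term of order zero, so the Dirichlet problem for $\A\Theta=-1$ has a smooth solution. Multiply this solution by a cutoff equal to $1$ near $\mathcal K$, and symmetrize it in $x,y$. The resulting $\Theta$ is smooth, vanishes near the diagonal, and satisfies $\A\Theta=-1$ on $\mathcal K$.

For small $\delta>0$, the function $\Phi_0=\beta(F)+\delta\Theta$ therefore equals $F$ near the diagonal, and satisfies $\Phi_0\asymp d^p$ and $\A\Phi_0\le-cd^p$ at all pairs $x\ne y$.

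{\it Smoothing:} Choose $c_1>0$ with $4c_1d^p\le\Phi_0$. Let $\chi$ be smooth and nondecreasing, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Define
\[
\Phi_\eps=\chi(d/\eps)\,\Phi_0+\big(1-\chi(d/\eps)\big)\,c_1\eps^{p-2}d^2 .
\]
For $d\ge2\eps$, properties (P1)--(P3) have already been shown. For $d\le2\eps$, \eqref{near} and the corresponding bounds for $d$ give $\Phi_\eps\asymp\psi$ and $|\partial_x^i\partial_v^j\Phi_\eps|\le C\psi/d^j$ for $i+j\le2$. Thus $|\A\Phi_\eps|\le C\psi$, which gives (P3) because $\psi\le2\eps^p$. In $v\cdot\partial_v\Phi_\eps$, the term containing $\chi'$ is nonnegative, since $v\cdot\partial_vd\ge d/2$ and $\Phi_0\ge c_1\eps^{p-2}d^2$. The other terms sum to at least $c\psi$. The family is therefore admissible.

If $\rho=|v|^p$, then $\Phi_0=d^p$ near the diagonal, and the last assertion follows. In the invariant case, average $\A$ over left translations at the outset. This preserves ellipticity and the inequality $\check\A\rho<0$. Then choose $F$ invariant, and average $\Theta$.
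\end{IEEEproof}

Every closed manifold is diffeomorphic to a real analytic submanifold of a Euclidean space \cite{Nash}. We fix such an embedding, which need not be isometric. For a compact Lie group we use a faithful representation by orthogonal matrices.

\begin{thm}\label{main}
Let $X$ be a closed connected Riemannian manifold, and let $\eta>0$. There is $C=C(X,\eta)$ with the following property. For every $q\ge2$ and $0<h\le1$, there is a potential $\Phi$, polynomial in the embedding coordinates, that synchronizes every graph in $\GG(q,h)$ and satisfies
\[
\Lambda(\Phi)\le Cq^Ch^{-1-\eta}.
\]
If $X$ is a Lie group with a left-invariant metric, $\Phi(x,y)$ can be chosen to depend only on $x^{-1}y$.
\end{thm}
\begin{IEEEproof}
Let $p=2/(2+\eta)$. Lemmas~\ref{gauge} and~\ref{global} give an admissible family, which we now make polynomial. Let $f_i$ be the embedding coordinates. There are smooth functions $B_{ij}$ with
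\[
\Phi_\eps(x,y)=\sum_{i,j}\big(f_i(x)-f_i(y)\big)\big(f_j(x)-f_j(y)\big)B_{ij}(x,y).
\]
Near the diagonal this is Taylor's formula in a chart formed by $n$ of the $f_i$. Elsewhere one divides by $\sum_i(f_i(x)-f_i(y))^2$, and a partition of unity combines the pieces.

Replace each $B_{ij}$ by a polynomial within $\delta$ of it in $C^2$, and symmetrize. In the Lie group case, also average over left translations, which act linearly on the coordinates. The resulting change $P$ in the potential satisfies
\[
|P|+d|\nabla P|+|\partial_xP|+|\A P|\le C\delta d^2\le C\delta\psi,
\]
where $\partial_x$ refers to the charts in (P2). For small $\delta$, the polynomial family is therefore admissible.

Apply Lemma~\ref{transfer} with $\eps=c\,q^{-1/\gamma}h^{1/p}$. By (P1), $\Lambda(\Phi_\eps)\le C\eps^{p-2}$, and $(2-p)/p=1+\eta$.
\end{IEEEproof}

\begin{thm}\label{dyn}
Let $\Phi$ be a real analytic potential that synchronizes a connected graph, for example the potential of Theorem~\ref{main} and a graph in $\GG(q,h)$. Consider \eqref{model} with the control law
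\begin{equation}\label{law}
u_k=-\kappa\dot x_k-K\sum_ja_{jk}\operatorname{grad}_{x_k}\Phi(x_j,x_k),\qquad \kappa,K>0 .
\end{equation}
The set of synchronized rest states is asymptotically stable. From almost every initial state, the solution converges exponentially to a point of this set.
\end{thm}
\begin{IEEEproof}
Let $\nu=\dot{\pmb x}$, $G=\operatorname{grad}W$ and $R^2=|\nu|^2+|G|^2$. The energy $H=\frac12|\nu|^2+KW$ satisfies $\dot H=-\kappa|\nu|^2$. Hence solutions are bounded, and the set $\{H=0\}$ of synchronized rest states is stable.

To prove convergence we follow \cite{HJ}. For small $\delta>0$, the composite function $V=H+\delta\langle G,\nu\rangle$ satisfies
\[
\dot V=-\kappa|\nu|^2+\delta\big(\nabla^2W[\nu,\nu]-\kappa\langle G,\nu\rangle-K|G|^2\big)\le-cR^2 .
\]
Thus $R\to0$, $W$ has a limit $W_\infty$, and $V$ decreases to $KW_\infty$. The \L ojasiewicz inequality for the analytic function $W$ gives $\sigma\in[\frac12,1)$ such that $|W-W_\infty|^\sigma\le C|G|$ when $W$ is near $W_\infty$. For large times, therefore, $(V-KW_\infty)^\sigma\le CR$. Unless the solution is constant, this gives $-\frac{d}{dt}(V-KW_\infty)^{1-\sigma}\ge cR$. So $R$ is integrable, and the solution converges to an equilibrium.

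At an unsynchronized equilibrium, the Hessian of $W$ has an eigenvalue $\lambda<0$. The linearized system then has a positive eigenvalue, a root of $s^2+\kappa s+K\lambda$. By the center-stable manifold theorem \cite[Theorem III.7]{Shub}, the equilibrium has a neighborhood in which all orbits that never leave lie in a submanifold of positive codimension. Countably many such neighborhoods cover the unsynchronized equilibria. Since the time-one map is a diffeomorphism, the initial states attracted to these equilibria form a null set.

Finally, $W$ is comparable to the squared distance from the manifold of synchronized configurations. Near that manifold, $W\asymp|G|^2$. Hence $V\asymp R^2$ and $\dot V\le-cV$ near $\{H=0\}$, which gives local attraction and the exponential rate.
\end{IEEEproof}

{\it Example 1:} On any closed connected manifold, each of the following families is handled by a single law \eqref{law}.
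\begin{itemize}
\item Random cubic graphs, with probability tending to one as $N\to\infty$. Their conductance is bounded below by an absolute constant \cite{Bol}.
\item Connected unweighted graphs of minimum degree at least $\delta N$, for a fixed $\delta>0$. For $h=\frac12$, a weak set has more than $\delta N/2$ vertices, so these graphs lie in $\GG(\lceil2/\delta\rceil,\frac12)$.
\item All connected weighted graphs with at most $N_0$ vertices. They lie in $\GG(N_0+1,1)$, so a distortion polynomial in $N_0$ suffices.
\end{itemize}

\section{Circular Motion in the Plane and in Space}
For headings and attitudes, a potential is available in closed form. The planar vehicles of \cite{JG} obey $\dot r_k=e^{i\theta_k}$, $\dot\theta_k=\omega_k$, $\dot\omega_k=u_k$. Given $\Omega_d\ne0$, put $\sigma_{jk}=\sin^2\frac{\theta_j-\theta_k}{2}$ and
\begin{equation}\label{planar}
u_k=-\kappa(\omega_k-\Omega_d)+K\sum_ja_{jk}\frac{\sin(\theta_j-\theta_k)}{(\eps^2+\sigma_{jk})^{1-p/2}} .
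\end{equation}
In space, let $\dot r_k=R_ke_1$, $\dot R_k=R_k[\omega_k]_\times$, $\dot\omega_k=u_k$. Here $R_k\in SO(3)$, $e_1$ is a unit vector, $[\omega]_\times$ is the matrix of the cross product with $\omega$, and $(\cdot)^\vee$ denotes the inverse of $[\,\cdot\,]_\times$. Given a nonzero vector $\Omega_d\perp e_1$, put $\sigma_{jk}=\frac14\operatorname{tr}(I-R_j^TR_k)$ and
\begin{equation}\label{spatial}
u_k=\omega_k\times\Omega_d-\kappa(\omega_k-\Omega_d)+K\sum_ja_{jk}\frac{(R_k^TR_j-R_j^TR_k)^\vee}{(\eps^2+\sigma_{jk})^{1-p/2}} .
\end{equation}

\begin{thm}\label{circ}
For every $0<p<1$ there are $c,C>0$ such that the following holds when the graph is in $\GG(q,h)$, $\kappa,K>0$, and $0<\eps\le c\,q^{-C}h^{1/p}$. Under \eqref{planar} or \eqref{spatial}, from almost every initial state, the orientations synchronize, $\omega_k\to\Omega_d$, and each vehicle converges to its own circle of radius $|\Omega_d|^{-1}$.
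\end{thm}
\begin{IEEEproof}
Represent rotations by unit vectors $\pm x\in\mathbb R^m$, with $m=2$ (half angles) or $m=4$ (quaternions). Let $d$ be the relative rotation angle, $\tau=\langle x,y\rangle$ and $\sigma=1-\tau^2=\sin^2(d/2)$. Take the analytic potential
\[
\Phi_\eps=F(\sigma)=(\eps^2+\sigma)^{p/2}-\eps^p .
\]
We have $F\asymp\sigma F'\asymp\psi$ and $|\nabla\sigma|\le Cd$. Near the diagonal, $|\partial_x\sigma|\le C\sigma$ and $v\cdot\partial_v\sigma\ge\sigma$. This gives (P1) and (P2).

Let $Y(x)=Zx-\langle x,Zx\rangle x$, where $Z$ ranges over the $m^2$ matrix units. These fields are odd, so they are defined on the rotation group. Move $x$ and $y$ along great circles with initial velocities $Y(x)$ and $Y(y)$. Summing the second derivatives over $Z$ defines a test operator $\A$, with $Y_0=-\sum_Z\nabla_YY$. Since $\sum_Z\langle Y(x),Y(y)\rangle=\tau(m-2+\tau^2)$ and $\dot\tau=\langle y-\tau x,Zx\rangle+\langle x-\tau y,Zy\rangle$, we find
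\[
\sum_Z\ddot\tau=-2\tau\sigma,\qquad\sum_Z\dot\tau^2=2\sigma^2 .
\]
Consequently,
\[
\A\Phi_\eps=8\sigma^2(1-\sigma)F''+4\sigma(1-2\sigma)F'
\le4\sigma F'\Big[-(1-p)+\frac{2\eps^2}{\eps^2+\sigma}\Big].
\]
This is (P3), so Lemma~\ref{transfer} applies.

The sums in \eqref{planar} and \eqref{spatial} are positive constant multiples of $-\operatorname{grad}_kW$. In the plane, $x_k=\theta_k-\Omega_dt$ therefore obeys \eqref{model} and \eqref{law}, with $K$ rescaled. In space, $x_k=R_k\exp(-t[\Omega_d]_\times)$ has body velocity $\nu_k=\exp(t[\Omega_d]_\times)(\omega_k-\Omega_d)$, and
\[
\dot\nu_k=\exp(t[\Omega_d]_\times)(u_k-\omega_k\times\Omega_d).
\]
Since $\Phi_\eps$ is bi-invariant, $x_k$ again obeys \eqref{model} and \eqref{law}, for the bi-invariant metric. By Theorem~\ref{dyn}, from almost every initial state all $x_k$ converge exponentially to one constant. Integrating $\dot r_k$ gives the circles.
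\end{IEEEproof}

\begin{remark}
If planar agents are assigned offsets $\theta_k^*$, one may use $\theta_k-\theta_k^*$ in \eqref{planar}. Under the same hypotheses, this almost globally stabilizes any assigned phase arrangement, including the balanced and splay arrangements considered in \cite{JG}.
\end{remark}

\section{Limits of Reshaping}

\subsection{The Necessary Distortion}
A quantitative form of the ring obstruction of \cite{Mark} shows that the exponent of $h$ in Theorem~\ref{main} is optimal.

\begin{thm}\label{lower}
If $X$ is not simply connected, every potential that synchronizes all graphs in $\GG(2,h)$ has $\Lambda(\Phi)\ge c/h$, where $c=c(X)>0$. The infimum of the distortions of such potentials is therefore $h^{-1+o(1)}$ as $h\to0$.
\end{thm}
\begin{IEEEproof}
Since $\Lambda\ge1$, we may assume $h\le\frac12$. The ring with $N=\lfloor2/h\rfloor$ vertices lies in $\GG(2,h)$. Normalize so that $d^2\le\Phi\le\Lambda d^2$. Let $r$ be half the injectivity radius, and let $\ell$ be the length of a noncontractible closed geodesic. Agents evenly spaced along this geodesic have $W\le\Lambda\ell^2/N$.

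Suppose that $\Lambda\ell^2/N<r^2$. On $\{W<r^2\}$, neighbors are joined by unique shortest geodesics, and the free homotopy class of the resulting loop is locally constant. The part of $\{W<r^2\}$ where the loop is noncontractible is thus open, relatively closed and nonempty. The function $W$ attains its minimum on this part, at an unsynchronized local minimum. This contradiction shows that $\Lambda\ge Nr^2/\ell^2$. The last assertion follows from Theorem~\ref{main}.
\end{IEEEproof}

\subsection{Potentials That Depend Only on Distance}
Call a potential \emph{$r_*$-radial} if $\Phi=V(d)$ for $d\le r_*$, with $V$ nondecreasing. The dependence on dimension in the next theorem parallels the change of sign of the Lyapunov exponent of isotropic Brownian flows \cite{LeJan,BH}.

\begin{thm}\label{radial}
(a) If $\dim X\le3$, there is $r_*>0$ such that, for every $q$ and $h$, some $r_*$-radial potential synchronizes all graphs in $\GG(q,h)$.

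(b) Let $X=(\mathbb R/2\pi\mathbb Z)^n$ with $n\ge5$, and let $0<r_*<\pi$. There is $h_0>0$, depending only on $r_*$, such that every $r_*$-radial potential has an unsynchronized local minimum on some weighted circulant graph of conductance at least $h_0$.
\end{thm}
\begin{IEEEproof}
(a) For unit tangent vectors $\omega$ and $v$,
\[
\langle\omega,v\rangle^2\,\partial_\omega^2|v|^p=p\big[\langle\omega,v\rangle^2-(2-p)\langle\omega,v\rangle^4\big].
\]
The mean over $\omega$ is $\frac pn\big[1-\frac{3(2-p)}{n+2}\big]$, which is negative for $n\le3$ and $p=\frac14$. Approximate the mean by a finite sum in local orthonormal frames, and use a partition of unity. Lemma~\ref{osc} shows that $|v|^p$ is contracted. Lemmas~\ref{global} and~\ref{transfer} finish this part.

(b) We place the agents on a five-dimensional subtorus. On $\mathbb R^5$, let $\nu(x)=r^{-s}\chi(r)$, where $r=|x|$ and $s=24/5$. Here $\chi$ is smooth and nonincreasing, equals $1$ near $0$, and vanishes for $r\ge r_*/2$. Then $\nu$ is integrable and $-r\nu'\ge s\nu$. Let $M(x)$ be the $n\times n$ Hessian of $V(|\cdot|)$ at $x\in\mathbb R^5\times\{0\}$, and put
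\[
H(\xi)=\int_{\mathbb R^5}(1-\cos\xi\cdot x)\,M(x)\,\nu(x)\,dx,\qquad\xi\in\mathbb Z^5\setminus\{0\}.
\]

{\it Positivity of $H(\xi)$:} By symmetry, $H(\xi)$ is diagonal in an orthonormal basis made of $\xi/|\xi|$, four other vectors of $\mathbb R^5$, and vectors normal to $\mathbb R^5$. Note that $V'\ge0$, and that $V'$ does not vanish identically near $0$. The normal entries are $\int(1-\cos\xi\cdot x)\,\nu V'/r\,dx>0$. For a unit vector $e\in\mathbb R^5$, write $y=e\cdot x/r$. Integration by parts gives
\begin{equation}\label{parts}
e^TH(\xi)e=\int V'(r)\big[-\nu'y^2(1-\cos\xi\cdot x)-\nu\,(\xi\cdot e)\,y\sin\xi\cdot x\big]dx .
\end{equation}
There is no boundary term at the origin, because $V'=O(r)$ and $s<5$. For $e\perp\xi$, \eqref{parts} is positive.

Let $e=\xi/|\xi|$ and $t=r|\xi|$. On a sphere in $\mathbb R^5$, the variable $y$ has density proportional to $1-y^2$. The spherical mean of the bracket in \eqref{parts} is therefore at least a positive constant times $\nu I(t)/r$, where
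\[
I(t)=\int_0^1\big[sy^2(1-\cos ty)-ty\sin ty\big](1-y^2)\,dy=\int_0^1(1-\cos ty)P(y)\,dy
\]
and $P(y)=1+\frac95y^2-\frac{24}5y^4$. We have $\int_0^1P=0.64$ and $\int_0^1y^2P=4/525$. On $[0,1]$, $P$ changes sign once, from positive to negative, at a point $y_0$.

For $0<t\le2\pi$, the function $(1-\cos ty)/y^2$ decreases on $(0,1]$. Hence $I(t)\ge\frac4{525}(1-\cos ty_0)/y_0^2>0$. For $t\ge2\pi$, we use
\[
\int_0^1P\cos ty\,dy=\frac{\sin t}{t}\Big(-2+\frac{54}{t^2}-\frac{115.2}{t^4}\Big)+\frac{\cos t}{t^2}\Big(-15.6+\frac{115.2}{t^2}\Big).
\]
The coefficients of $\sin t$ and $\cos t$ are at most $0.32$ and $0.4$ in absolute value. The integral is thus below $0.52$, and again $I(t)>0$.

So $H(\xi)$ is positive definite. As $|\xi|\to\infty$, it tends to $\int M\nu$ by the Riemann--Lebesgue lemma. This limit is diagonal, with entries $-\int V'\nu'y^2>0$ and $\int\nu V'/r>0$. Hence the matrices $H(\xi)$ are uniformly positive definite. Similarly,
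\[
\lambda_0=\inf_{\xi\in\mathbb Z^5\setminus\{0\}}\int(1-\cos\xi\cdot x)\,\nu\,dx\Big/\int\nu\,dx>0,
\]
and $\lambda_0$ does not depend on $V$.

{\it The graph:} Take distinct large primes $N_1,\dots,N_5$. The grid $\Gamma$ in the subtorus with spacings $2\pi/N_i$ is a cyclic group. Place an agent at each point of $\Gamma$. Give the edge between $b\ne b'$ the weight $w(b-b')$, where $w(b)$ is the integral of $\nu$ over the grid cell centered at $b$. This graph is circulant, and all its edges are shorter than $r_*$. The configuration is critical because $w$ is even.

The characters of $\Gamma$ are indexed by $\xi\in\mathbb Z^5$ with $|\xi_i|<N_i/2$. They split the Hessian of $W$ into the blocks
\[
H_\Gamma(\xi)=\sum_{b\in\Gamma}(1-\cos\xi\cdot b)\,w(b)M(b).
\]
The step function with integral $w(b)M(b)$ on the cell at $b$ converges to $\nu M$ in $L^1$ as $\min_iN_i\to\infty$. Its cosine transform equals $\sum_bw(b)M(b)\cos\xi\cdot b$ times the factor
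\[
\prod_{i=1}^5\frac{\sin(\pi\xi_i/N_i)}{\pi\xi_i/N_i}.
\]
This factor lies in $[(2/\pi)^5,1]$ and tends to $1$ for fixed $\xi$. Together with the Riemann--Lebesgue lemma, this shows that $H_\Gamma(\xi)-H(\xi)\to0$ uniformly over the characters.

For large primes, the Hessian is therefore positive definite transverse to the common translations. These translations leave $W$ unchanged near the configuration, which is thus a local minimum. The same approximation, with $M$ replaced by $1$, shows that the normalized Laplacian has spectral gap at least $\lambda_0/2$. We may take $h_0=\lambda_0/4$.
\end{IEEEproof}

\section{Conclusions}
On every closed connected manifold, one memoryless feedback law almost globally synchronizes all fixed undirected networks with a given level of expansion, regardless of their size. When the manifold is not simply connected, the distortion needed for conductance $h$ is $h^{-1+o(1)}$. Reshaping the distance suffices for headings and attitudes, while flat tori of dimension five or more require potentials outside the monotone radial class. The constants have not been optimized. Radial potentials in dimension four, invariant potentials on general homogeneous spaces, and time-varying graphs are not settled here.

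\end{document}
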